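\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lik}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{An elementary proof of the limit theorem\\ for the SLSTD estimator, with a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLSTD method of \citet{I15} estimates a discrete Markov decision model by solving its Bellman equation approximately, with $k$ basis functions, on the observed states. The main theorem of that paper asserts consistency and asymptotic normality. We show that the theorem is false as printed, and we give an elementary proof of a corrected version. The corrected version keeps the growing state space, the general reward shocks and the original rate condition for normality. It adds a rule for choosing among solutions, explicit regularity conditions, and one approximation condition that cannot be dropped. The proof does not need the value function to be well approximated at every parameter. By convexity, a solution with high likelihood nearly solves a stable linear equation, and this is enough.
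\end{abstract}

\section{Introduction}

In a discrete Markov decision model (DMD), forward-looking agents choose among finitely many actions, and the researcher infers their preferences from these choices \citep{R87}. The likelihood involves a Bellman equation with one unknown per state, which cannot be solved exactly when the state space is large.

\citet{I15} proposed the statistical least square temporal difference method (SLSTD) for this situation. Theorem 1 of that paper states that the resulting estimator is consistent and asymptotically normal. Its argument first bounds the error in the value function at every parameter, citing results on stochastic approximation, temporal difference learning and series regression. It then applies a general theorem on semiparametric M-estimators. We know of no later proof or correction.

Our purpose is to give a simpler proof. The simplification is that the first half of this programme is unnecessary. The approximate Bellman equation may have bad solutions, but only solutions with high likelihood matter. Those nearly reproduce the true choice probabilities, so they nearly solve a linear equation. One stability estimate for that equation yields existence, consistency, the rate and the first order condition. Beyond Markov's inequality and calculus, we use only Brouwer's fixed point theorem and the martingale central limit theorem.

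We do not prove the printed statement, because it is false. Section 4 gives a model that satisfies its assumptions and in which the estimator is inconsistent. Our theorem differs from it as follows.
\begin{enumerate}
\item If the approximate Bellman equation has several solutions, we keep the one with the highest likelihood.
\item We add an approximation condition, Assumption 2-2. It is automatic for rewards that are linear in the parameter with additive shocks, and it cannot be dropped in general.
\item We state conditions on the data, the basis and the growth of $k$, most of which the original proof uses implicitly. We also replace the original Lipschitz and Donsker assumptions by positivity and smoothness of the choice probabilities. These conditions do not follow from the printed ones.
\item We correct a misprint in the covariance matrix.
\end{enumerate}

Section 2 sets out the model and earlier results, and Section 3 explains the approach. Section 4 contains the counterexample and Section 5 the theorem. Section 6 concludes, and the Appendix gives the proofs.

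\section{Model and existing results}

\subsection{Model}

The state space $\mathcal S\subset\mathbb R^p$ and the action space $\mathcal A$ are finite. The true parameter $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^d$, and $\beta\in[0,1)$ is the discount factor. The reward is $u(s,a,\epsilon;\theta)$, where $\epsilon$ is a private shock. The transition probabilities $P(s'|s,a)$ are known, and are zero if $s$ is terminal. We fix $p,\mathcal A,\Theta,\theta_0$ and $\beta$. The rest of the model, including $\mathcal S$, may vary with the sample size $N$. Constants $c,C>0$ do not depend on $N$, $s$ or $\theta$.

For $V:\mathcal S\to\mathbb R$ and $x\in\mathbb R^{\mathcal A}$, put
\[
X_aV(s)=\beta\sum_{s'}P(s'|s,a)V(s'),\qquad
G_\theta(s,x)=E_\epsilon\max_a\{u(s,a,\epsilon;\theta)+x_a\},
\]
and $XV=(X_aV)_{a\in\mathcal A}$. The function $G_\theta$ is convex in $x$. Ties are assumed to have probability zero, so its gradient in $x$ is the vector $\pi_\theta(\cdot|s,x)$ of choice probabilities. Write
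\[
\T_\theta V(s)=G_\theta(s,XV(s)),\qquad \pi_{\theta,V}(\cdot|s)=\pi_\theta(\cdot|s,XV(s)).
\]
The Bellman operator $\T_\theta$ is a $\beta$-contraction in the supremum norm. Its fixed point is the value function $V^*_\theta$. We abbreviate
\[
V_0=V^*_{\theta_0},\qquad \pi_0=\pi_{\theta_0,V_0},\qquad KV=\pi_0\cdot XV .
\]

The data are $N=nT$ pairs $(s_j,a_j)$ from $n$ agents over $T$ periods, listed agent by agent. For a function $f(s,a)$, let $E_Nf$ be its sample mean. Let $Ef$ be its integral under the average of the laws of the $(s_j,a_j)$; a random $f$ is held fixed in this integral. Put $\|f\|_N^2=E_N|f|^2$ and $\|f\|^2=E|f|^2$, where $|\cdot|$ is the Euclidean norm. Up to a term free of $(\theta,V)$, the log likelihood is
\[
\Lik(\theta,V)=E_N\log\pi_{\theta,V}(a|s).
\]

\subsection{The SLSTD and existing results}

Let $\phi=(\phi_1,\dots,\phi_k)^\top$ be orthonormal on the convex hull of $\mathcal S$, and let $\V$ be the span of these functions on $\mathcal S$. For each $\theta$, the SLSTD cycles through the observed states and updates $V=\phi^\top w$ by
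\begin{equation}\label{iter}
w\leftarrow w+\eta_\ell\,\phi(s_\ell)\,(\T_\theta V-V)(s_\ell).
\end{equation}
The initial point $w_\theta^{(0)}$ is arbitrary. The steps decrease, with $\sum\eta_\ell=\infty$ and $\sum\eta_\ell^2<\infty$. Summing the updates by parts shows that any limit satisfies
\begin{equation}\label{root}
E_N[v\,(V-\T_\theta V)]=0\qquad\text{for all }v\in\V .
\end{equation}
We call a pair $(\theta,V)\in\Theta\times\V$ satisfying \eqref{root} a \emph{root}. The original estimator maximizes $\Lik$ over $\theta$, with $V$ equal to the limit of \eqref{iter}.

\citet{I15} takes $|\mathcal S|\ge CN$ and assumes that $u$ is bounded and that $V^*_\theta$ has an $m$ times differentiable extension in $s$. The other assumptions are that $\theta_0$ uniquely maximizes the expected log likelihood, that the Hessian is nonsingular, that $V^*_\theta$ is Lipschitz in $\theta$, and that, for $V$ within $O(N^{-1/4})$ of $V_0$, the log likelihoods form a Donsker class and
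\begin{equation}\label{orth}
|\nabla\Lik(\theta,V)-\nabla\Lik(\theta_0,V_0)|=O(|\theta-\theta_0|)+O(\|V-V_0\|^2).
\end{equation}
The theorem claims consistency, and also asymptotic normality when
\begin{equation}\label{rate}
k/\sqrt N+k^{1/2-m/p}=O(N^{-1/4}).
\end{equation}
The printed covariance is $H_0^{-1}E[\Gamma_0\Gamma_0^\top]H_0^{-1}$, where $H_0$ is the Hessian and $\Gamma_0$ is already the second moment of the score. This equals $1$ in every regular one-parameter model, so we read it as a misprint for $H_0^{-1}\Gamma_0H_0^{-1}$.

The closest later work is \citet{AE19}. They estimate the choice probabilities in a first stage, which makes their temporal difference equations linear and gives a different estimator. \citet{ABBJ13}, \citet{KMMS21} and \citet{LS22} study other sieve approximations. \citet{LK25} show that the projected logit Bellman operator is a local contraction in the norm of the optimal policy, and our proof that a good root exists uses the same linearization. It is known that projected Bellman equations can behave badly in the large \citep{TR96,FR00}.

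\section{Proposed Approach}

\subsection{Proof Outline}

We define the estimator by
\begin{equation}\label{est}
(\hat\theta,\hat V)\in\arg\max\{\Lik(\theta,V):(\theta,V)\text{ is a root}\},
\end{equation}
and write $\hat\pi=\pi_{\hat\theta,\hat V}$. The original paper asserts that each $\theta$ has exactly one root and that \eqref{iter} converges to it. Whenever that is so, \eqref{est} is the original estimator.

The main idea is to compare $\hat V$ with the value, under $\theta$, of keeping the true choice probabilities. This value is
\[
W_\theta=(I-K)^{-1}r_\theta,\qquad r_\theta(s)=\min_x\{G_\theta(s,x)-\pi_0(\cdot|s)\cdot x\}.
\]
Let $y_\theta(s)$ attain the minimum, and put $\Delta=\T_\theta V-KV-r_\theta$. The function being minimized is convex, with gradient $\pi_{\theta,V}-\pi_0$ at $x=XV$. Hence, for every $(\theta,V)$,
\begin{equation}\label{key}
V-\T_\theta V=(I-K)(V-W_\theta)-\Delta,\qquad
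0\le\Delta\le(\pi_{\theta,V}-\pi_0)\cdot(XV-y_\theta).
\end{equation}

High likelihood forces $\hat\pi$ to be near $\pi_0$, so $\Delta$ is small. The projected equation for $I-K$ is stable, because the data are generated by $\pi_0$. Thus $\hat V$ is near $W_{\hat\theta}$. It follows that $\pi_0$ is nearly optimal under $\hat\theta$, and identification gives consistency. Normality then comes from the first order condition.

\subsection{Discussion}

Several ingredients are borrowed. The constrained form \eqref{est} follows \citet{SJ12}. The function $W_\theta$ is the policy valuation of \citet{HM93} and \citet{AM02}, written with a convex conjugate as in \citet{CGS16}. The stability of $I-K$ is due to \citet{TR97}, and we transfer it to the sample by the second moment calculation of \citet{N97}. The likelihood bound is the usual Hellinger argument on a net, as in \citet{WS95}. The function $\lambda$ in Section 5 is an adjustment term in the sense of \citet{N94}. What we add is the use of \eqref{key} to avoid any stability requirement away from the true policy.

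\section{Counterexample}

\begin{prop}\label{counter}
There is a sequence of DMDs with $V^*_\theta\equiv0$ and a piecewise linear basis that satisfies \eqref{rate} and all assumptions of \citet{I15}, and has the following properties.
\begin{enumerate}
\item[(a)] For suitable initial points and steps $\eta_\ell=1/(\ell+\ell_0)$, with probability tending to one, \eqref{iter} converges for every $\theta$. The resulting estimator is inconsistent.
\item[(b)] The estimator \eqref{est} is also inconsistent, although every assumption of Section 5 except Assumption 2-2 holds.
\end{enumerate}
\end{prop}

The construction is in Appendix D. At a false parameter it has a stable root, far from $V^*_\theta$, that reproduces the true choice probabilities. Lemma 1 of \citet{I15} therefore fails as well. The proof of that lemma applies \citet{TR97} at every $(\theta,V)$, but their result requires the states to be sampled under the policy being evaluated.

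\section{Theory}

For a function $h$ on $\mathcal S$, define
\[
\dist(h)=\min_{v\in\V}\|h-v\|_\infty,\qquad
\|h\|_*=\inf_{v\in\V}\{\|v\|+\|h-v\|_\infty\}.
\]
For a vector of functions, $\dist$ is the largest componentwise value. Put
\[
b=k^{-m/p},\qquad \delta_N^2=k\log N/N+b^2 .
\]

\subsection{Properties of the roots}

\begin{asmp}\label{A1}\leavevmode
\begin{enumerate}
\item $E_\epsilon\exp(c\max_a|u(s,a,\epsilon;\theta)|)\le C$.
\item $\dist(V^*_\theta)\le Cb$, and $\|v\|_\infty\le C\sqrt k\,\|v\|$ for $v\in\V$.
\item Given $s_j$ and all earlier pairs, $a_j$ has law $\pi_0(\cdot|s_j)$. Moreover, $E\sum_{s'}P(s'|s,a)f(s')\le Ef(s)$ for every $f\ge0$ on $\mathcal S$, and $\operatorname{Var}(E_Nf)\le C\|f\|^2/N$ for every $f$ on $\mathcal S\times\mathcal A$.
\item $\pi_0\ge c$. The functions $G_\theta(s,x)$ and $\pi_\theta(a|s,x)$ are $C$-Lipschitz in $(\theta,x)$. Within distance $c$ of $(\theta_0,XV_0(s))$, their derivatives of orders one to three are continuous and bounded by $C$.
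\end{enumerate}
\end{asmp}

Assumption 1-1 is weaker than boundedness and admits logit shocks. Assumption 1-2 is the form of the conditions of \citet{N97} that produces the rate in \eqref{rate}. It holds for splines on a fixed box if the derivatives up to order $m$ are uniformly bounded and the Gram matrix is uniformly nonsingular. A quantitative form is needed, since every function on a finite set has a smooth extension.

Assumption 1-3 holds for independent agents who follow the model for a bounded number of periods, if they start from a stationary law or are observed until termination. It also allows $T$ to grow, provided the variance bound persists. Assumption 1-4 holds, for example, in logit models with bounded smooth mean rewards.

\begin{lem}\label{stab}
Let Assumption \ref{A1} hold and $k^2/N\to0$. With probability tending to one, the following hold for all functions $h(s)$ and $R(s,a)$.
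\begin{enumerate}
\item[(a)] $\|h\|+\|h\|_N+\|Xh\|_N+k^{-1/2}\|h\|_\infty\le C\|h\|_*$.
\item[(b)] If $E_N[v(h-Kh-R)]=0$ for all $v\in\V$, then $\|h\|_*\le C\{\dist(h)+\|R\|_N\}$. The same is true with $X_ah$ in place of $Kh$.
\end{enumerate}
\end{lem}

\begin{lem}\label{fit}
Let Assumption \ref{A1} hold and $k/\sqrt N+\sqrt k\,b\to0$. With probability tending to one the maximum in \eqref{est} is attained, and any maximizer satisfies $\|\hat\pi-\pi_0\|_N=O_P(\delta_N)$.
\end{lem}

The proofs are in Appendices A and B.

\subsection{Asymptotic properties of the estimator}

Let $l(\theta,x)=\log\pi_\theta(a|s,x)$. Evaluating all derivatives at $(\theta_0,XV_0(s))$, put
\[
\dot G=\nabla_\theta G,\qquad \dot V=(I-K)^{-1}\dot G,\qquad
Dh=\nabla_xl\cdot Xh,\qquad \dot\ell=\nabla_\theta l+D\dot V .
\]
Appendix C shows that $\dot V$ is the derivative of $V^*_\theta$ at $\theta_0$, so $\dot\ell$ is the score of the exact likelihood. By \eqref{basic} below, $D$ and $(I-K)^{-1}$ have bounded operator norms for $\|\cdot\|$. Hence there is $\lambda:\mathcal S\to\mathbb R^d$ with $\|\lambda\|\le C$ and
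\[
E[\dot\ell\,Dh]=E[\lambda\,(I-K)h]\qquad\text{for all }h .
\]
Let $\Pi$ be the orthogonal projection onto $\V$ for $\|\cdot\|$.

\begin{asmp}\label{A2}\leavevmode
\begin{enumerate}
\item For each $\eta>0$, $\liminf_N\inf_{|\theta-\theta_0|\ge\eta}\|\pi_{\theta,V^*_\theta}-\pi_0\|>0$.
\item $\sup_\theta\dist(W_\theta)\to0$.
\item $E[\dot\ell\dot\ell^\top]$ converges to a nonsingular matrix $\Gamma_0$.
\item $b\,\{\|\lambda-\Pi\lambda\|+\|D\|\dist(\dot V)\}=o(N^{-1/2})$.
\end{enumerate}
\end{asmp}

Assumptions 2-1 and 2-3 are the original identification and nonsingularity conditions, in a form that is uniform in $N$. The information identity gives $H_0=-\Gamma_0$.

Assumption 2-2 is new, and it demands no rate. Suppose $u=\bar u(s,a)^\top\theta+\epsilon_a$, as in the experiments of \citet{I15}. A shift of $x$ in the definition of $r_\theta$ gives $W_\theta=V_0+\dot V^\top(\theta-\theta_0)$. The assumption then follows from Assumption \ref{A1} once $b\to0$, because $\dist(\dot V)\le C\sqrt b$ by \eqref{dotV} below.

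Assumption 2-4 is weaker than \eqref{orth}, where we read $\nabla$ as the gradient in $(\theta,V)$. Indeed, \eqref{orth} makes the second derivative in $V$ vanish. Its mean in direction $h$ is $-\|Dh\|^2$, so $\|D\|=\|\lambda\|=0$. If $\nabla$ is read as the derivative along $\theta\mapsto V^*_\theta$, then \eqref{orth} gives only $\|\lambda\|=0$. This still suffices when $b=o(N^{-1/3})$, as it is under \eqref{rate} with $k\asymp N^{1/4}$. Without \eqref{orth}, the assumption holds if $b=o(N^{-1/2})$, or if \eqref{rate} holds and $\lambda,\dot V$ lie within $O(N^{-1/4})$ of $\V$.

\begin{them}\label{main}
Let Assumptions \ref{A1}, 2-1 and 2-2 hold, and let $k\sqrt{\log N/N}+k^{1/2-m/p}\to0$. Then
\[
|\hat\theta-\theta_0|\stackrel{p}{\longrightarrow}0 .
\]
If also Assumptions 2-3 and 2-4 hold and $k/\sqrt N+k^{1/2-m/p}=O(N^{-1/4})$, then
\[
\sqrt N(\hat\theta-\theta_0)\stackrel{d}{\longrightarrow}
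\mathcal N(0,H_0^{-1}\Gamma_0H_0^{-1})=\mathcal N(0,\Gamma_0^{-1}).
\]
\end{them}

The proof is in Appendix C. The first part asks for a logarithm more than the condition $k^2/N\to0$ used in the original argument. The logarithm can be removed by discarding roots with $\|V\|_\infty>B$, for any constant $B\ge1+\sup_N\|V_0\|_\infty$; see the end of Step 1 of the proof.

\section{Conclusion}

The limit theorem for the SLSTD fails as printed, because spurious roots can imitate the true model. The corrected theorem follows from convexity and one linear stability estimate. It concerns the maximizer \eqref{est}, and it does not say that the iteration \eqref{iter} finds the best root from every initial point.

\appendix

\section{Proof of Lemma \ref{stab}}

Jensen's inequality, Assumption 1-3 and $\pi_0\ge c$ give
\begin{equation}\label{basic}
\|Kh\|\le\|X_ah\|\le\beta\|h\|,\qquad \|Xh\|\le C\|h\| .
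\end{equation}
Let $\mathcal H$ be the span of $\V$, $V_0$ and the components of $\dot V$. Let $Ah$ and $A'h$ be linear combinations of $h(s)$ and the components of $Xh(s)$, whose coefficients are nonrandom functions of $(s,a)$ bounded by $C$. We claim that, uniformly in $v\in\V$ and $h\in\mathcal H$,
\begin{equation}\label{cheb}
(E_N-E)[Ah]=O_P(\sqrt{k/N})\,\|h\|,\qquad
(E_N-E)[Av\,A'h]=O_P(k/\sqrt N)\,\|v\|\|h\| .
\end{equation}
Take $\|\cdot\|$-orthonormal bases $(e_i)$ of $\V$ and $(f_j)$ of $\mathcal H$. Functions of norm zero can be ignored, by \eqref{basic}. Assumption 1-2 gives $\sum_i(Ae_i)^2=\sup_{\|v\|\le1}(Av)^2\le Ck$ pointwise. By the variance bound,
\[
\sum_j\operatorname{Var}(E_NAf_j)\le\frac{Ck}N,\qquad
\sum_{i,j}\operatorname{Var}(E_N[Ae_i\,A'f_j])\le\frac{Ck}N\sum_j\|A'f_j\|^2\le\frac{Ck^2}N .
\]
The inequalities of Markov and Cauchy--Schwarz now give \eqref{cheb}.

By \eqref{basic} and \eqref{cheb}, with probability tending to one, all $v\in\V$ satisfy
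\[
\|v\|_N+\|Xv\|_N\le C\|v\|,\qquad E_N[v(v-Kv)]\ge\tfrac12(1-\beta)\|v\|^2,
\]
and likewise with $X_av$ in place of $Kv$. Part (a) follows by writing $h=v+e$ with $v\in\V$. For (b), choose this decomposition with $\|e\|_\infty=\dist(h)$. Then
\[
\tfrac12(1-\beta)\|v\|^2\le E_N[v(R-e+Ke)]\le C\|v\|\{\|R\|_N+2\dist(h)\}.
\]
The same line applies to $X_a$. \qed

\section{Proof of Lemma \ref{fit}}

We work on the event of Lemma \ref{stab}. For any $(\theta,V)$, write
\[
t=\theta-\theta_0,\qquad h=V-V_0,\qquad \tilde h=h-\dot V^\top t,\qquad
R(\theta,V)=\T_\theta V-V_0-Kh-\dot G^\top t .
\]
By convexity, $\T_\theta V-\T_\theta V_0$ lies between $\pi_{\theta,V_0}\cdot Xh$ and $\pi_{\theta,V}\cdot Xh$. Also $\T_\theta V_0=V_0+\dot G^\top t+O(|t|^2)$. Hence
\begin{equation}\label{lin}
\begin{gathered}
V-\T_\theta V=(I-K)\tilde h-R,\\
|R|\le C\{(|\pi_{\theta,V}-\pi_0|+|t|)\,|Xh|+|t|^2\}\le C'(|t|+|Xh|)^2 .
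\end{gathered}
\end{equation}

\paragraph{Step 1: a good root exists.}
For large $M$, the set $\mathcal B=\{V\in\V:\|V-V_0\|_*\le Mb\}$ is nonempty, compact and convex. Send $V\in\mathcal B$ to the solution $V'\in\V$ of
\[
E_N\big[v\{(I-K)(V'-V_0)-R(\theta_0,V)\}\big]=0\qquad\text{for all }v\in\V .
\]
Lemma \ref{stab}(b) shows that this square linear system is nonsingular. With \eqref{lin}, it also gives $\|V'-V_0\|_*\le Cb+C\sqrt k\,M^2b^2$. This is at most $Mb$ if $M\ge2C$ and $N$ is large. A continuous self-map of $\mathcal B$ has a fixed point $\bar V$ by Brouwer's theorem, and $(\theta_0,\bar V)$ is a root by \eqref{lin}.

We have $\|\bar V-V_0\|_\infty\le C\sqrt k\,b\to0$, and $E[Dh]=0$ for all $h$. Taylor's formula and \eqref{cheb} therefore give
\begin{equation}\label{deficit}
\Lik(\theta_0,\bar V)-\Lik(\theta_0,V_0)=O_P(b\sqrt{k/N}+b^2)=O_P(\delta_N^2).
\end{equation}

\paragraph{Step 2: a crude bound on its competitors.}
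Let $(\theta,V)$ be a root with $\Lik(\theta,V)\ge\Lik(\theta_0,\bar V)\ge-C$. Then each observed action has probability at least $e^{-CN}$. By Assumption 1-1,
\[
\pi_\theta(a|s,x)\le C\exp\{-c(\max_{a'}x_{a'}-x_a)\},\qquad
|G_\theta(s,x)-\max_{a'}x_{a'}|\le C .
\]
Thus $|\T_\theta V-X_aV|\le CN$ at every observation. Lemma \ref{stab}(b) for $X_a$, applied to $V$, gives $\|V\|\le CN$. These roots form a nonempty compact set, so the maximum is attained.

\paragraph{Step 3: high likelihood implies a good fit.}
By Lipschitz continuity, the family $\{\pi_{\theta,V}:\theta\in\Theta,\ V\in\V,\ \|V\|\le CN\}$ has a nonrandom $N^{-2}$-net in the supremum norm with at most $N^{Ck}$ elements. For $\pi$ in the net, let
\[
Z(\pi)=\prod_{j=1}^N\left(\frac{\pi(a_j|s_j)+N^{-2}}{\pi_0(a_j|s_j)}\right)^{1/2}
\exp\big\{\tfrac18|\pi-\pi_0|^2(s_j)\big\}.
\]
Since $\sum_a\sqrt{\pi\pi_0}\le1-\frac18|\pi-\pi_0|^2$, each factor has mean at most $1+C/N$ given $s_j$ and the earlier pairs. So $Z(\pi)$ has mean at most $C$. By Markov's inequality and a union bound, $Z\le N^{Ck+1}$ on the whole net, with probability tending to one. Taking logarithms at the point nearest to $\hat\pi$ gives
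\[
\tfrac12\{\Lik(\hat\theta,\hat V)-\Lik(\theta_0,V_0)\}+\tfrac18\|\hat\pi-\pi_0\|_N^2\le Ck\log N/N .
\]
Since $\Lik(\hat\theta,\hat V)\ge\Lik(\theta_0,\bar V)$, the lemma follows from \eqref{deficit}. \qed

\section{Proof of Theorem \ref{main}}

The first growth condition says that $\sqrt k\,\delta_N\to0$.

\paragraph{Step 1: consistency.}
The function $G_\theta(s,x)-\pi_0\cdot x$ is unchanged when a constant is added to all coordinates of $x$. It is at least $c(\max_ax_a-\min_ax_a)-C$, and at most $C$ at $x=0$. So it has a minimizer with $|y_\theta|\le C$. It follows that $r_\theta$ and $W_\theta$ are bounded and Lipschitz in $\theta$, uniformly in $s$ and $N$. In \eqref{key} we now have
\begin{equation}\label{gap}
|\Delta|\le C\,|\pi_{\theta,V}-\pi_0|\,(1+\|V\|_\infty).
\end{equation}

Write $W=W_{\hat\theta}$. By \eqref{key}, \eqref{gap} and Lemmas \ref{stab} and \ref{fit},
\[
\|\hat V-W\|_*\le C\dist(W)+O_P(\delta_N)\,(1+\sqrt k\,\|\hat V-W\|_*).
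\]
Hence $\|\hat V-W\|_*=o_P(1)$, and so $\|\pi_{\hat\theta,W}-\pi_0\|_N=o_P(1)$. The functions $|\pi_{\theta,W_\theta}-\pi_0|^2$ are uniformly bounded and Lipschitz in $\theta$. The variance bound on a finite grid of $\Theta$ therefore lets us replace $E_N$ by $E$, giving $\|\pi_{\hat\theta,W}-\pi_0\|=o_P(1)$.

Now \eqref{key} and \eqref{gap} at $V=W$ give $\|\T_{\hat\theta}W-W\|=o_P(1)$. The operator $\T_{\hat\theta}$ is $C$-Lipschitz for $\|\cdot\|$ by \eqref{basic}, and a $\beta$-contraction for $\|\cdot\|_\infty$. Comparing both $W$ and $V^*_{\hat\theta}$ with $\T_{\hat\theta}^jW$, we obtain
\[
\|V^*_{\hat\theta}-W\|\le C^j\|\T_{\hat\theta}W-W\|+C\beta^j\qquad\text{for every }j\ge1 .
\]
Let $N\to\infty$ and then $j\to\infty$. The left side is $o_P(1)$, and hence so is $\|\pi_{\hat\theta,V^*_{\hat\theta}}-\pi_0\|$. Assumption 2-1 gives consistency.

If roots with $\|V\|_\infty>B$ are discarded, Lemma \ref{fit} is unchanged, because $\bar V$ is retained. In that case \eqref{gap} gives $\|\Delta\|_N=O_P(\delta_N)$ directly, so $k/\sqrt N+\sqrt k\,b\to0$ suffices.

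\paragraph{Step 2: rate.}
Apply \eqref{lin} to $V=V_0+\dot V^\top t$. Its Bellman residual is $O(|t|^2)$, so $\|V^*_\theta-V_0-\dot V^\top t\|_\infty\le C|t|^2$ by contraction. Taking $t$ of length $\sqrt b$ along each axis gives
\begin{equation}\label{dotV}
\dist(\dot V)\le C\sqrt b .
\end{equation}

From now on $t,h,\tilde h$ and $R$ are evaluated at $(\hat\theta,\hat V)$. The first bound on $R$ in \eqref{lin} gives
\[
\|R\|_N\le O_P(\sqrt k\,\delta_N+|t|)\,\|h\|_*+C|t|^2=o_P(\|\tilde h\|_*+|t|).
\]
Also $\dist(\tilde h)\le Cb+C\sqrt b\,|t|$. Lemma \ref{stab} yields
\begin{equation}\label{htilde}
\|\tilde h\|_*\le Cb+o_P(|t|).
\end{equation}
By Taylor's formula and Lipschitz continuity,
\[
\hat\pi(a|s)-\pi_0(a|s)=\pi_0(a|s)\,\dot\ell^\top t+O(|t|^2+|X\tilde h|).
\]
The variance bound gives $E_N[\dot\ell\dot\ell^\top]\to\Gamma_0$ in probability. Taking $\|\cdot\|_N$ in the last display gives $c|t|\le O_P(\delta_N)+o_P(|t|)$.

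Put $\rho=|t|+b$ and $z=(t,Xh)$. We have shown that
\[
\rho=O_P(\delta_N),\qquad \|h\|+\|z\|_N=O_P(\rho),\qquad \|z\|_\infty=O_P(\sqrt k\rho)=o_P(1).
\]
So the estimator lies in the smooth region of Assumption 1-4, with probability tending to one.

\paragraph{Step 3: first order condition.}
Let $(\tau,U)\in\mathbb R^d\times\V$ and $g=U-\dot V^\top\tau$. At the estimator, the derivative of $V-\T_\theta V$ in direction $(\tau,U)$ is
\[
U-\hat\pi\cdot XU-\nabla_\theta G_{\hat\theta}(s,X\hat V)^\top\tau=(I-K)g-R',
\qquad |R'|\le C|z|(|\tau|+\|g\|_\infty).
\]
Suppose the derivative of the system \eqref{root} vanishes in this direction. Then Lemma \ref{stab} and $\sqrt k\rho=o_P(1)$ give
\begin{equation}\label{g}
\|g\|_*\le O_P(\dist(\dot V)+\rho)\,|\tau| .
\end{equation}
The case $\tau=0$ shows that the Jacobian in $V$ is nonsingular. By the implicit function theorem, each coordinate vector $\tau$ gives a curve of roots through $(\hat\theta,\hat V)$ with some tangent $(\tau,U)$. This tangent satisfies \eqref{g}, so $\|U\|=O_P(1)$. The likelihood is stationary along the curve. With $\omega=(\tau,XU)$, Taylor's formula around $(\theta_0,XV_0)$ turns this into
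\begin{equation}\label{foc}
0=E_N[\nabla l\cdot\omega]+E_N[\omega^\top\nabla^2l\,z]+O_P(\sqrt k\rho^2).
\end{equation}

\paragraph{Step 4: normality.}
Call a term \emph{negligible} if it is $o_P(N^{-1/2}+|t|)$. Condition \eqref{rate} implies
\[
k\to\infty,\qquad b=o(N^{-1/4}),\qquad \sqrt k\,b^2=o(N^{-1/2}),\qquad kb\to0 .
\]
Hence $\sqrt k\rho^2$ and $k\rho/\sqrt N$ are negligible. Also $\sqrt k\|g\|=o_P(1)$, by \eqref{dotV} and \eqref{g}.

By \eqref{cheb} and the variance bound, replacing $E_N$ by $E$ in the second term of \eqref{foc} costs $O_P(k\rho/\sqrt N)$. Since $\omega$ and $z$ do not depend on $a$, the information identity given $s$ shows that
\[
E[\omega^\top\nabla^2l\,z]=-E[(\nabla l\cdot\omega)(\nabla l\cdot z)].
\]
Here $\nabla l\cdot\omega=\dot\ell^\top\tau+Dg$ and $\nabla l\cdot z=\dot\ell^\top t+D\tilde h$. So, up to negligible terms,
\[
\tau^\top\big(E_N\dot\ell-E[\dot\ell\dot\ell^\top]t\big)
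=-E_N[Dg]+E[Dg\,\dot\ell^\top]t+E[Dg\,D\tilde h]+\tau^\top E[\dot\ell\,D\tilde h].
\]
All four terms on the right are negligible. The first is $O_P(\sqrt{k/N})\|g\|$ by \eqref{cheb}. The second is $O(\|g\||t|)$. The third is at most $C\|D\|\|g\|\|\tilde h\|$, which is negligible by \eqref{htilde}, \eqref{g} and Assumption 2-4. For the fourth, test \eqref{root} against the components of $\Pi\lambda$ and use \eqref{lin}:
\[
E[\dot\ell\,D\tilde h]=E[(\lambda-\Pi\lambda)(I-K)\tilde h]
+(E-E_N)[\Pi\lambda\,(I-K)\tilde h]+E_N[\Pi\lambda\,R].
\]
The first piece is negligible by \eqref{htilde} and Assumption 2-4. The other two are $O_P(k\rho/\sqrt N)$ and $O_P(\sqrt k\rho^2)$.

We conclude that $(\Gamma_0+o_P(1))\,t=E_N\dot\ell+o_P(N^{-1/2})$. The martingale central limit theorem \citep[Theorem 2.3]{M74} has the following consequence. If $\xi_{N1},\dots,\xi_{NN}$ are uniformly bounded martingale differences and $N^{-1}\sum_j\xi_{Nj}\xi_{Nj}^\top$ tends in probability to a constant matrix $\Gamma_0$, then $N^{-1/2}\sum_j\xi_{Nj}$ tends in law to $\mathcal N(0,\Gamma_0)$. Assumption 1-3 lets us take $\xi_{Nj}=\dot\ell(s_j,a_j)$, which completes the proof. \qed

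\section{Proof of Proposition \ref{counter}}

\paragraph{The model.}
Take $p=1$, $m=2$, $\beta=5/6$, $\alpha=1/40$, and let $k\asymp N^{1/4}$ be a power of two. Then \eqref{rate} holds. Cut $[0,1]$ into $k/2$ equal cells, and let $\V$ consist of the functions that are affine on each cell. On a cell, let $y$ be the affine coordinate running from $-10$ to $10$. Put $\sigma=1$ if $y\ge0$ and $\sigma=-1$ otherwise. The iteration is the same for all orthonormal bases of this space, so we use multiples of $1$ and $y$ on each cell.

Let $\mathcal S$ be a grid of at least $N$ points that contains $0$, $1$ and the points $y=\pm1,\pm9$ of every cell. There are two actions, and both keep the agent in the same cell. Action $0$ leads to $y=\pm1$ with equal probabilities, and action $1$ leads to $y=9\sigma$.

Let $\Theta=\{\tau:|\tau|\le0.01\}\cup\{1+\tau:|\tau|\le0.01\}$ and $\theta_0=0$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,-1]$, $\psi=0.9$ on $[-\frac12,\infty)$ and $\int_{-1}^0\psi=3/4$. Choose distribution functions $F^\sigma_\theta$ of laws on $[-3,3]$, jointly smooth in $\tau$ and their argument, such that on $[-2,2]$
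\[
F^\pm_\tau=\alpha+\tau,\qquad F^+_{1+\tau}=\alpha+\tau,\qquad F^-_{1+\tau}=\alpha-\tau+\psi,
\]
and such that $F^+_\tau=F^-_\tau$ everywhere. Let $\epsilon$ be uniform, let $\xi$ be the $\epsilon$-quantile of $F^\sigma_\theta$, and put $u=-a\xi-E_\epsilon\max(0,-\xi)$. This reward is bounded, and
\[
\pi_\theta(1|s,x)=F^\sigma_\theta(x_1-x_0),\qquad
G_\theta(s,x)=x_0+\int_0^{x_1-x_0}F^\sigma_\theta .
\]
In particular $V^*_\theta\equiv0$ and $\pi_0(1|s)=\alpha$.

Take $T=1$ and independent agents drawn from the following stationary law. The cell is uniform, $y$ is symmetric, and $|y|$ equals $9$ with probability $\alpha$ and $1$ otherwise. Then $E|y|=6/5$ and $Ey^2=3$. Since $k^2/N\to0$, Chebyshev's inequality shows that the ratio of frequency to probability tends to one in probability, uniformly over the $2k$ states of positive mass.

For $\|V\|_\infty<1/4$, the choice probabilities do not depend on $V$. They form a fixed smooth Bernoulli family in which $\theta_0$ is identified, with information $1/\{\alpha(1-\alpha)\}$. So the original assumptions hold, including \eqref{orth} on either reading. Assumptions \ref{A1}, 2-1, 2-3 and 2-4 also hold, with $D=0$.

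\paragraph{The roots.}
On a cell write $V=w_0+w_1y$ and $\zeta=9\beta w_1$. Then $\T_\theta V=\beta w_0+\int_0^{\sigma\zeta}F^\sigma_\theta$. Equation \eqref{root} says that $V$ is the least squares line through $\T_\theta V$. The equation for the slope is
\begin{equation}\label{slope}
\zeta=\frac{\hat\gamma}2\Big(\int_0^\zeta F^+_\theta+\int_{-\zeta}^0F^-_\theta\Big),\qquad
\hat\gamma=9\beta\,\frac{\widehat{\operatorname{Cov}}(y,\sigma)}{\widehat{\operatorname{Var}}(y)},
\end{equation}
where the sample moments are taken within the cell. The equation for the intercept then determines $w_0$. Uniformly over cells, $\hat\gamma\to3$ in probability.

For $\theta=1+\tau$ and $1<\zeta<2$, equation \eqref{slope} reads $\zeta=\hat\gamma(\alpha\zeta+3/8)$. Its solution tends to $45/37\in(1,2)$. So, with probability tending to one, every $\theta=1+\tau$ has a spurious root at which action $1$ has probability $\alpha+\sigma\tau$. At the root $V=0$ for $\theta=\tau$, that probability is $\alpha+\tau$.

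These two concave Bernoulli log likelihoods agree at $\tau=0$. Their scores there are proportional to $\sum_j\sigma_j(a_j-\alpha)$ and $\sum_j(a_j-\alpha)$, which are uncorrelated. By a quadratic expansion, twice their maximal log likelihood ratios converge to independent $\chi^2_1$ variables. The spurious family therefore has the higher maximum with probability tending to $1/2$.

\paragraph{Part (a).}
For $\theta=\tau$, start at $V=0$, where every update vanishes. For $\theta=1+\tau$, start at the spurious root. Near it the updates are affine. Up to a positive diagonal factor, their mean Jacobian $J$ in $(w_0,w_1)$ tends uniformly to
\[
\begin{pmatrix}\beta-1&9\beta\tau\\0&9\alpha-3\end{pmatrix}.
\]
So $J$ has negative trace and positive determinant. In a suitable norm, $I+\eta J$ then contracts by a factor $1-c_N\eta$ for small $\eta$. Here $c_N$ and $C_N$ may depend on $N$, and by compactness they are uniform in $\tau$.

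A pass through the data with first step $\eta$ changes the error $e$ to $e+N\eta Je+O(\eta^2)$. Its norm is at most $(1-c_N\eta)|e|+C_N\eta^2$. For $\ell_0$ large enough, depending on $N$, the iterates stay in the affine region and converge to the root. The original estimator is thus at least $0.99$ with probability tending to $1/2$.

\paragraph{Part (b).}
Suppose that $|\hat\theta|\le0.01$ and $\hat V\ne0$. Then $\zeta\ne0$ in some cell, and \eqref{slope} gives $F^+_{\hat\theta}(|\zeta|)\ge1/\hat\gamma\ge1/4$. So $\hat\pi(1|s)\ge1/4$ on the half of that cell where $\sigma\zeta>0$, and $\|\hat\pi-\pi_0\|_N^2\ge c/k$. By Lemma \ref{fit} this event has vanishing probability, since $k\delta_N^2\to0$. Outside it, $\hat\theta\ge0.99$ whenever the spurious family has the higher maximum. Hence $\liminf_N\Pr(\hat\theta\ge0.99)\ge1/2$. \qed

\end{document}
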